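\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\title{Dimension Reduction for Monte Carlo Simulations\\ with Equally Important Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $E(f(U))$ when $f$ combines $d$ independent inputs by a commutative and associative operation, such as a sum, a maximum or a union of networks, and applies an arbitrary function to the result. Standard Monte Carlo spends $d-1$ operations per sample. Existing methods reduce this to a constant when the importance of the inputs decays. We show that no decay is needed. For inputs with finitely many values, we give an unbiased estimator that, for every $f$, is as accurate as $n$ independent samples and uses $32n$ such operations on average, plus a polynomial set-up cost. For $d$ fair bits and $4\le n\le 2^d$, the optimal cost over all adaptive black-box algorithms is $\Theta(d+n+k\log k)$, where $k=\min(d,n)$. Without commutativity it is $\Theta(nd/\log n)$. A related algorithm treats any square-integrable function of a Gaussian vector with any covariance matrix in $O(d)$ time per sample, instead of order $d^2$.
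\end{abstract}

\section{Introduction}

Many simulation models aggregate a large number of independent contributions. The loss of an insurance portfolio is a sum of claims. The connectivity of a network is determined by the union of its working links. A multiplier bootstrap statistic is a function of a randomly weighted sum of observations. With $d$ contributions, one run takes about $d$ steps, so that standard Monte Carlo needs order $d\epsilon^{-2}$ steps to reach variance $\epsilon^2$. Often no small group of contributions dominates the others.

This paper shows that the product $d\epsilon^{-2}$ can nevertheless be replaced by a sum. Let $U=(U_1,\dots,U_d)$ have independent components, and let
\begin{equation}\label{eq:model}
f(U)=g\bigl(\phi_1(U_1)\oplus\cdots\oplus\phi_d(U_d)\bigr),
\end{equation}
where $\oplus$ is commutative and associative and $g$ is arbitrary. We call one application of $\oplus$ a \emph{merge}. For discrete inputs, we obtain the accuracy of standard Monte Carlo with a constant number of merges per sample. The constant does not depend on $d$, on $f$ or on the laws of the inputs.

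The question comes from the randomized dimension reduction method of \citet{K20}, which redraws the important arguments of $f$ more often than the others. Let $C(i)$ be the variance of $E(f(U)\mid U_{i+1},\dots,U_d)$. If redrawing $i$ arguments costs $O(i)$ and $C(i)=O(i^\gamma)$ with $\gamma<-1$, that method runs in $O(d+\epsilon^{-2})$ time. It gains nothing on a sum of equally important terms \citep[Example 2.1]{K20}. The multilevel method of \citet{Giles08}, as applied to this problem by \citet{K21}, also relies on a low truncation dimension. For Gaussian vectors, \citet{K23} obtains a running time of $O(d^3+d\epsilon^{-2})$ under a Lipschitz-type condition and a decay condition on the eigenvalues of the covariance matrix.

Other methods speed up linear aggregation by using structured point sets. \citet{DKLS15} use lattice rules and the fast Fourier transform, at a logarithmic cost per sample, for integrands in weighted smoothness classes. Toeplitz Monte Carlo \citep{DGM21} also has a logarithmic cost, but its variance can be about $d$ times that of standard Monte Carlo. \citet{DEHKL23} save work by repeating the values of unimportant coordinates. For fair bits, the pairwise independent samples of \citet{ABI86} can be aggregated by the algorithm of \citet{Yates37}, again at a logarithmic cost. We prove that pairwise independent samples cannot avoid this logarithm. The recombination of partial samples appears in Latin supercube sampling \citep{Owen98} and in product-form estimators \citep{KCJ22}, and randomized orthogonal arrays are studied by \citet{Owen92}. These three methods seek a lower variance from a given number of draws of each input.

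Our approach is to change variables so that the decay required by \citet{K20} holds for every $f$. We place the inputs at random leaves of a tree. Each node stores a table of partial results, which is formed by merging randomly shifted copies of the tables of its children. The shifts are the new variables. Redrawing a shift near the root is cheap, and it changes the values of many inputs in every sample. The samples always form an orthogonal array, so interactions of one or two inputs cause no error. An interaction of three or more inputs is rarely confined to one subtree. It follows that the shifts far from the root have little influence, and can be redrawn rarely.

The main results are as follows.
\begin{enumerate}
\item If each input takes at most $q$ values, with arbitrary probabilities, then $32n+20q^2d^3$ merges suffice on average to match $n$ independent samples (Theorem~\ref{th:general}). A variant for small $n$ costs $O((qd+n)\log^2d)$.
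\item For fair bits, the optimal cost is $\Theta(d+n+k\log k)$ with $k=\min(d,n)$ (Theorems~\ref{th:butterfly} and~\ref{th:lower}). The lower bound covers adaptive, nonlinear and biased algorithms.
\item Both hypotheses are needed in a black-box model. Without commutativity, only a factor of order $\log n$ can be saved. If the inputs are uniform on at least $n$ values, only a constant factor can be saved (Theorem~\ref{th:limits}).
\item Gaussian inputs can be treated by exploiting linearity. The bound $O(d^3+d\epsilon^{-2})$ holds for every covariance matrix and every integrand with bounded variance that can be evaluated in $O(d)$ time (Theorem~\ref{th:gauss}).
\end{enumerate}

\S\ref{se:generic} describes the generic algorithm, and \S\ref{se:designs} gives explicit choices of its parameters. \S\ref{se:lower} presents the lower bounds. \S\ref{se:gauss} deals with Gaussian inputs, \S\ref{se:appl} gives applications, and \S\ref{se:concl} concludes. The proofs are in the appendix.

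\section{The generic recombination algorithm}\label{se:generic}

\subsection{The cost model}

Assume that $d\ge2$. In \eqref{eq:model}, the $\phi_j$'s take values in a commutative semigroup $(S,\oplus)$, to which we adjoin a neutral element, and $g:S\to\mathbb R$ is such that $\sigma^2=\var(f(U))$ is finite. The \emph{cost} of an algorithm is its expected number of merges and of evaluations of $g$ and the $\phi_j$'s. Index calculations are not counted. An estimator of $E(f(U))$ has \emph{effective size} $n$ if its mean square error is at most $\sigma^2/n$. Thus effective size $\lceil\sigma^2\epsilon^{-2}\rceil$ guarantees mean square error at most $\epsilon^2$.

Every function can be written as in \eqref{eq:model}, by letting $\oplus$ collect the pairs $(j,U_j)$. Our variance bounds therefore hold for all square-integrable functions. They save time when a merge is cheap.

\subsection{The algorithm description}

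Let $K$ be a finite field with $Q$ elements. In this section $U$ is uniform on $K^d$; other laws are treated in \S\ref{se:designs}. A \emph{design} consists of nonzero vectors $c_1,\dots,c_d\in K^\rho$, a rooted tree whose leaves all have depth $H\ge1$, and a placement of the inputs at distinct leaves. The vectors and the placement may be random. Set $N=Q^\rho$.

Each node $v$ stores a table $T_v:K^\rho\to S$. Each node other than the root also has a \emph{shift} $z_v\in K^\rho$. The tables of internal nodes satisfy
\begin{equation}\label{eq:table}
T_v(x)=\bigoplus_{v'\text{ child of }v}T_{v'}(x+z_{v'}).
\end{equation}
The algorithm takes a number of rounds $m$ and integer periods $\mu_0=1,\mu_1,\dots,\mu_{H-1}$, each of which divides the next.
\begin{enumerate}
\item Draw the design. If leaf $v$ holds input $j$, set $T_v(x)=\phi_j(c_j\cdot x)$. The table of an empty leaf is filled with the neutral element.
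\item Perform rounds $\tau=0,\dots,m-1$. In round $\tau$, for $l=H-1$ down to $0$, if $\mu_l$ divides $\tau$, draw new independent uniform shifts at depth $l+1$ and recompute the tables at depth $l$ by \eqref{eq:table}. Then evaluate $g$ at the $N$ entries of the root table.
\item Return the mean $\hat f$ of these $mN$ values.
\end{enumerate}
Let $s_j$ be the sum of the current shifts on the path from the root to input $j$. Entry $x$ of the root table is the merge of the $\phi_j(U_j(x))$, where
\begin{equation}\label{eq:points}
U_j(x)=c_j\cdot(x+s_j).
\end{equation}
Hence $\hat f$ is an average of $f$ over $mN$ points, which are never written out.

\subsection{Performance analysis}

For $h\in K^d$ and a node $v$, let $\xi_v(h)$ be the sum of $h_jc_j$ over the inputs $j$ placed in the subtree of $v$. Let $B_l(h)$ be the event that $\xi_v(h)=0$ for all nodes $v$ of depth $l$, and set
\[
p_l=\max_{h\ne0}\PP(B_l(h)).
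\]
These numbers depend only on the law of the design. Theorem~\ref{th:generic} below shows that they control the variance for all integrands at once.

\begin{theorem}\label{th:generic}
Each point \eqref{eq:points} is uniform on $K^d$. For every $f:K^d\to\mathbb R$, the average $\hat f$ of $f$ over the $mN$ points is unbiased, and
\begin{equation}\label{eq:generic}
\var(\hat f)\le\frac{\sigma^2}{m}\sum_{l=0}^{H-1}\mu_lp_l.
\end{equation}
\end{theorem}

Step 2 is the deterministic dimension reduction schedule of \citet[\S5]{K20}, applied to the shifts, and the last step of the proof follows his analysis. Our task is to find designs for which $p_l$ decreases faster than the cost of recomputing depth $l$ increases.

\section{Explicit designs}\label{se:designs}

\subsection{Inputs with arbitrary probabilities}

Take a prime $Q>2d$, $K=\mathbb Z/Q\mathbb Z$ and $\rho=2$. Let $c_j=t_j(1,j)$, where the $t_j$'s are independent and uniform on $K\setminus\{0\}$. Independently, place the inputs at uniformly random distinct leaves of a complete binary tree of height $H=\lceil\log_2d\rceil$. We will see that $p_l\le2\cdot4^{-l}/N$, whereas recomputing depth $l$ takes $2^lN$ merges. In the notation of the introduction, the shifts have decay exponent $\gamma=-2$, whatever $f$ is. With $\mu_l=3^l$, both the variance and the cost are bounded by convergent geometric series.

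To simulate a given law, we share the elements of $K$ among its main atoms and sample the leftover mass directly. This gives the following result.

\begin{theorem}\label{th:general}
Let $U_1,\dots,U_d$ be independent and let $q\ge2$. For each $j$, let $A_j$ be a set of at most $q$ values with known probabilities, and set $\eta=\sum_j\PP(U_j\notin A_j)$. For every $n\ge1$, there is an unbiased estimator of $E(f(U))$ of effective size $n$ whose expected number of merges is at most
\[
8(4+\eta)n+20q^2d^3.
\]
Its total cost is of the same order. The points it uses do not depend on $S$, $g$ or the $\phi_j$'s.
\end{theorem}

For inputs with at most $q$ values, $\eta=0$. For any inputs with countably many values, $\eta\le1$ once $q$ is large enough. In both cases the cost per effective sample is bounded by an absolute constant as $n\to\infty$. In this design, each merge also needs only a constant number of index operations modulo $Q$.

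If $g$ is expensive, one can build the points for effective size $\lceil n/\delta\rceil$ and evaluate $g$ at $n$ of them, chosen uniformly with replacement. By the law of total variance, the result has variance at most $(1+\delta)\sigma^2/n$.

\subsection{Uniform inputs on a small alphabet}

When $K$ is small, the set-up cost can be made nearly linear. Use the complete $Q$-ary tree, and identify its leaves with $K^H$. If input $j$ is at leaf $b_j$, set $c_j=(1,b_j)$. The tables then contain many repeated entries, and \eqref{eq:table} becomes Yates's algorithm with random shifts between its stages. All depths cost the same, while $p_l$ still decays geometrically.

\begin{theorem}\label{th:butterfly}
Fix a prime power $q$. Assume that the inputs are discrete and that all probabilities $\PP(U_j=u)$ are multiples of $1/q$. For every $n\ge1$, there is an unbiased estimator of effective size $n$ and cost
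\[
O(d+n+k\log k),\qquad k=\min(d,n),
\]
where the constant depends only on $q$.
\end{theorem}

The cost is thus $O(d+n)$ both for $n\ge d\log d$ and for $n\le d/\log d$. For $n\le d$, the theorem follows from the classical pairwise independent construction. The new part is the range $n>d$.

\subsection{Arbitrary probabilities and small sample sizes}

The set-up term in Theorem~\ref{th:general} can be removed at the price of logarithmic factors. Proposition~\ref{pr:small} below uses compressed tables and a single round.

\begin{proposition}\label{pr:small}
If each input takes at most $q$ values, with known probabilities, then for every $n\ge1$ there is an unbiased estimator of effective size $n$ and cost $O((qd+n)\log^2d)$, where the constant is absolute.
\end{proposition}

\section{Lower bounds}\label{se:lower}

A \emph{black-box algorithm} starts from the elements $\phi_j(u)$. It can merge any two elements that it has obtained, and evaluate $g$ at any of them. It may be randomized, may choose its operations and its stopping time from the values of $g$ seen so far, and may return any measurable function of what it has seen. It must have effective size $n$ for all $S$, $\phi_j$ and $g$. Let $T^*(d,n)$ be the infimum, over such algorithms, of the worst-case expected number of merges.

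\begin{theorem}\label{th:lower}
If $U$ is uniform on $\{-1,1\}^d$ and $1\le n\le2^d$, then
\[
T^*(d,n)=\Theta(d+n+k\log k),\qquad k=\min(d,n).
\]
\end{theorem}

For $n>2^d$, exact enumeration is optimal up to a constant factor. The next theorem shows that neither commutativity nor the restriction on the number of values can be dropped.

\begin{theorem}\label{th:limits}
\begin{enumerate}
\item Let $U$ be uniform on $\{-1,1\}^d$ and $4\le n\le2^d$. If $\oplus$ is only assumed to be associative, the optimal number of merges is $\Theta(nd/\log n)$.
\item If $\oplus$ is commutative and each input is uniform on $q$ values, then $T^*(d,n)=\Omega(d\min(q,n))$.
\end{enumerate}
\end{theorem}

The first part applies to time-varying Markov chains, where $\oplus$ composes transition maps. Even if these maps can be composed at unit cost, a black-box method needs an assumption such as the one in \citet{K20} to gain more than a factor of order $\log n$.

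Pairwise independent samples have exactly the variance of standard Monte Carlo. Proposition~\ref{pr:pairwise} below shows that they cannot achieve a constant cost.

\begin{proposition}\label{pr:pairwise}
Let $U$ be uniform on $\{-1,1\}^d$ and $n\ge2$. Any algorithm that forms $\phi_1(U_1)\oplus\cdots\oplus\phi_d(U_d)$ for $n$ pairwise independent copies of $U$ in the free commutative semigroup makes at least $(n/8)\log_2(d/(16\ln n))$ merges on average.
\end{proposition}

Fully independent samples cost much more, by a classical counting argument \citep[see][]{Pip80}. There are at most $(T+2d)^{2T+n}$ programs with $T$ merges and $n$ outputs, and there are $2^{nd}$ equally likely samples. For $n$ polynomial in $d$, this forces $T=\Omega(nd/\log d)$. Table~\ref{tab:summary} collects these bounds. The matching upper bounds are proved in Appendices~\ref{ap:butterfly} and~\ref{ap:lower}.

\begin{table}[ht]
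\centering
\caption{Optimal number of merges per effective sample for $d$ fair bits, when $d\log d\le n\le d^{O(1)}$.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}\hline
Operation & Estimator & Merges per sample\\\hline
commutative & independent samples & $\Theta(d/\log d)$\\
commutative & pairwise independent samples & $\Theta(\log d)$\\
commutative & best possible & $\Theta(1)$\\
associative only & best possible & $\Theta(d/\log d)$\\\hline
\end{tabular}
\end{table}

\section{Gaussian inputs}\label{se:gauss}

Theorem~\ref{th:limits} shows that inputs with many values call for more structure. For Gaussian vectors, rotations can take the place of shifts. Let $W_1,\dots,W_t$ be independent standard Gaussian vectors in $\mathbb R^d$, with $d\ge3$, and let $A_1,\dots,A_t$ be $d\times d$ matrices. We estimate the mean of $g(A_1W_1,\dots,A_tW_t)$, whose variance $\sigma^2$ is assumed finite. The case $t=1$ is that of a Gaussian vector with an arbitrary covariance matrix. The general case covers Markov chains driven for $t$ steps by correlated Gaussian noise.

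A \emph{Kac rotation} rotates a uniformly chosen coordinate plane by a uniform angle. Fix integers $s,m\ge1$, and run the following steps independently for each matrix $A$ among $A_1,\dots,A_t$.
\begin{enumerate}
\item Draw a uniformly random orthogonal matrix $O_0$ and set $X=AO_0$.
\item Repeat $m$ times: output the $d$ columns of $X$, each multiplied by an independent $\chi_d$ variable; then multiply $X$ on the right by $sd$ independent Kac rotations.
\end{enumerate}
This gives $t$ lists of $n=md$ vectors. The $i$-th sample consists of the $i$-th vector of each list, and $\hat f$ is the average of $g$ over the samples. Each rotation changes two columns of $X$, and so takes $O(d)$ time.

\begin{theorem}\label{th:gauss}
The estimator $\hat f$ is unbiased, and
\[
\var(\hat f)\le\Bigl(1+\frac3{d+1}\Bigr)\coth\Bigl(\frac s4\Bigr)\frac{\sigma^2}{n}.
\]
It requires $n$ evaluations of $g$ and $O(t(d^3+sdn))$ arithmetic operations and scalar random draws.
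\end{theorem}

For instance, $\coth(s/4)<1.11$ when $s=6$. The set-up has the same order of cost as the Cholesky factorizations.

The ingredients of this algorithm are known. \citet{Wal96} refreshes a pool of scalar Gaussian variables by orthogonal transformations, and \citet{GM98} integrate over random orthogonal frames. \citet{JPSSS22} use Kac rotations for fast dimension reduction of point sets. The conjecture that short products of Kac rotations are computationally indistinguishable from uniform rotations, and its algorithmic uses, are discussed by \citet{PSV26}. Theorem~\ref{th:gauss} is unconditional and covers all square-integrable functions. Its proof rests on the spectral gap of Kac's walk \citep{Jan01,CCL03}.

\section{Applications}\label{se:appl}

\subsection{Sums and the multiplier bootstrap}

Let $S=\mathbb R^p$ with addition, so that a merge takes $O(p)$ time. For discrete summands, Theorem~\ref{th:general} treats any function of their sum, with no Lipschitz condition and no decay of their variances. As an example, let $y_1,\dots,y_d\in\mathbb R^p$ be observations and let the $U_j$'s be random signs. By Theorem~\ref{th:butterfly}, the bootstrap probability $\PP(\|\sum_jU_jy_j\|_\infty>z)$ can be estimated without bias, with variance at most $\epsilon^2$, using $O(p(d\log d+\epsilon^{-2}))$ operations on the data. Standard Monte Carlo uses order $pd\epsilon^{-2}$.

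\subsection{Network reliability}

Consider a graph with $\nu$ vertices and $d$ edges that work independently, each with its own probability. Let $S$ be the set of partitions of the vertices, and let $\oplus$ form the finest common coarsening of two partitions. This takes $O(\nu)$ time. A working edge contributes the partition that joins only its endpoints, and the merge of all contributions gives the connected components. After the set-up, any function of the components that takes $O(\nu)$ time to evaluate is estimated in $O(\nu)$ time per effective sample. Simulating every edge takes order $d$ time, and $d$ can be of order $\nu^2$. This operation has no inverse, so the example is outside the scope of methods for fast matrix-vector products.

\subsection{Multi-asset models}

Consider an Euler scheme with $t$ steps for $d$ assets, each with its own local volatility, driven by Brownian motions with a deterministic dense correlation matrix. A standard path takes order $td^2$ time, most of which is spent correlating the increments. Theorem~\ref{th:gauss} reduces the amortized time to $O(td)$. It applies to every square-integrable payoff, including barrier and digital payoffs.

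\section{Conclusion}\label{se:concl}

The factor $d$ in the cost of Monte Carlo simulation can be removed without any assumption on the importance of the inputs. It suffices that they are discrete and aggregated commutatively, or that they are Gaussian and aggregated linearly. For fair bits we have determined the optimal black-box cost up to a constant factor, with and without commutativity.

For arbitrary probabilities, we obtain either a constant cost per sample or a nearly linear set-up, and we do not know whether both can be had together. We have not optimized the constants or run numerical experiments.

\appendix

\section{Proof of Theorem~\ref{th:generic}}

Fix the design. The shift at the leaf holding input $j$ makes $U_j(x)$ uniform, independently over $j$. Thus each point is uniform, and $\hat f$ is unbiased conditionally on the design.

Let $\chi$ be a nontrivial additive character of $K$, and write $f(u)=\sum_h\alpha_h\chi(h\cdot u)$, so that $\sigma^2=\sum_{h\neq0}|\alpha_h|^2$. By \eqref{eq:points}, the average over one round is
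\[
F=\sum_h\alpha_h\,{\bf1}\{\xi_{\rm root}(h)=0\}\prod_{v\ne{\rm root}}\chi(z_v\cdot\xi_v(h)).
\]
The products are characters of the group of all shifts. They are distinct for distinct $h$, because $\xi_v(h)=h_jc_j$ at the leaf holding input $j$. Hence they are orthonormal.

Let $Z_l$ be the family of shifts at depth $l$. Averaging over $Z_1,\dots,Z_l$ keeps exactly the terms for which $\xi_v(h)=0$ at all depths up to $l$. Since $\xi_v(h)$ is the sum of its values at the children of $v$, this condition is $B_l(h)$. Therefore
\[
C_l:=\var(E(F\mid Z_{l+1},\dots,Z_H))=\sum_{h\ne0}|\alpha_h|^2{\bf1}\{B_l(h)\},
\]
and $C_H=0$.

As each period divides the next, any two rounds share $Z_{l+1},\dots,Z_H$ and use independent copies of $Z_1,\dots,Z_l$, for some $l\in[0,H]$. Their covariance is then $C_l$. A given round shares $Z_{l+1}$ with at most $\mu_l$ rounds, itself included. The conditional variance of $\hat f$ is thus at most $m^{-1}\sum_{l<H}\mu_lC_l$. Averaging over the design gives \eqref{eq:generic}.\qed

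\medskip
We will also use the standard one-round version of this calculation. Let $V_j(x)=D_jx+a_j$, where the $D_j$'s are random matrices over $K$, and the $a_j$'s are independent uniform vectors, independent of the $D_j$'s. If $\psi$ has Fourier coefficients $\alpha_h$, with $h=(h_1,\dots,h_d)$, then its average over $x$ is unbiased and has variance
\begin{equation}\label{eq:oneround}
\sum_{h\ne0}|\alpha_h|^2\,\PP\Bigl(\sum_jD_j^Th_j=0\Bigr).
\end{equation}
Indeed, that average equals $\sum_h\alpha_h\chi(\sum_jh_j\cdot a_j){\bf1}\{\sum_jD_j^Th_j=0\}$.

\section{Proof of Theorem~\ref{th:general}}

The following lemma transfers a variance bound from one law to another.

\begin{lemma}\label{le:refine}
Let $(U,V)$ be a random pair and let $\kappa\ge1$. Let $V^{(1)},\dots,V^{(M)}$ be copies of $V$ such that, for every square-integrable $\psi$, the average of the $\psi(V^{(i)})$ has variance at most $\kappa\var(\psi(V))/M$. Given these copies, draw the $U^{(i)}$ independently from the laws of $U$ given $V=V^{(i)}$. Then the average of the $f(U^{(i)})$ is unbiased and has variance at most $\kappa\sigma^2/M$.
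\end{lemma}
\begin{proof}
Each $U^{(i)}$ is a copy of $U$. Put $\psi(V)=E(f(U)\mid V)$. Conditioning on the $V^{(i)}$ bounds the variance by $(\kappa\var(\psi(V))+E(\var(f(U)\mid V)))/M\le\kappa\sigma^2/M$.
\end{proof}

By Bertrand's postulate, there is a prime $Q$ with $qd<Q\le2qd$. Note that $Q\ge5$ and $Q-1\ge2d$. Use the design of \S3.1 with $\mu_l=3^l$. Here $N=Q^2$.

\emph{Variance.} Fix $h\ne0$ and let $Y=\{j:h_j\ne0\}$. Any two of the vectors $(1,j)$ form a basis of $K^2$. Hence, for a nonempty $Y'\subseteq Y$, the sum $\sum_{j\in Y'}h_jc_j$ is nonzero if $|Y'|\le2$. If $|Y'|\ge3$, conditioning on all but two of the $t_j$'s in the sum shows that it vanishes with probability at most $(Q-1)^{-2}$. Sums over disjoint sets are independent.

In particular, $\PP(B_l(h))=0$ if $|Y|\le2$. If $|Y|\ge3$, the probability that $Y$ lies below a single node of depth $l$ is at most $4^{-l}$. Otherwise at least two independent sums must vanish. For $l<H$ we have $2^l<d\le(Q-1)/2$, and so
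\[
p_l\le\frac{4^{-l}}{(Q-1)^2}+\frac1{(Q-1)^4}\le\frac54\,\frac{4^{-l}}{(Q-1)^2}\le\frac{2\cdot4^{-l}}{N}.
\]
As $\sum_l(3/4)^l=4$, Theorem~\ref{th:generic} shows that the $M=mN$ points \eqref{eq:points} satisfy the hypothesis of Lemma~\ref{le:refine} with $\kappa=8$. Denote them by $V^{(i)}$.

\emph{The laws of the inputs.} For input $j$, assign $\lfloor Q\,\PP(U_j=u)\rfloor$ elements of $K$ to each $u\in A_j$. Call the other elements \emph{spare}. If $V_j$ is assigned to $u$, set $U_j=u$. If $V_j$ is spare, draw $U_j$ from the normalized remaining mass of its law, independently for each sample and each input. Then $U$ has the required distribution, and Lemma~\ref{le:refine} bounds the variance by $8\sigma^2/(mN)$. We take $m=\lceil8n/N\rceil$.

\emph{Cost.} In the leaf tables, spare elements are given the neutral value. The missing terms $\phi_j(U_j)$ are merged into a copy of each root entry before $g$ is evaluated. They are easy to locate, since $\{x:c_j\cdot(x+s_j)=y\}$ is an explicit line in $K^2$. Their expected number per sample is at most $\eta+dq/Q\le\eta+1$. The tables require at most
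\[
N\sum_{l<H}2^l\lceil m/3^l\rceil\le N(3m+2d)
\]
merges. Since $mN\le8n+N$, $\eta\le d$ and $N\le4q^2d^2$, the expected total is at most
\[
(4+\eta)(8n+N)+2dN\le8(4+\eta)n+20q^2d^3.
\]
There are $mN$ evaluations of $g$ and, on average, at most $qd+(1+\eta)mN$ evaluations of the $\phi_j$'s.\qed

\section{Proof of Theorem~\ref{th:butterfly}}\label{ap:butterfly}

Each input is a function of a uniform element of the field $K$ with $q$ elements, so we may assume that $U$ is uniform on $K^d$. Let $D=q^H$ be the number of leaves. Then $\rho=H+1$ and $N=qD$.

A node of depth $l$ consists of the leaves with a given prefix $(\beta_1,\dots,\beta_l)$. Its table depends on $x=(x_0,\dots,x_H)$ only through
\[
x_0+\beta_1x_1+\dots+\beta_lx_l,\quad x_{l+1},\ \dots,\ x_H.
\]
It therefore needs $q^{H-l+1}$ entries. The $q^l$ tables of depth $l$ have $N$ entries in all, and are computed with $(q-1)N$ merges.

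\emph{The case $n>d$.} Choose the smallest $H$ with $D\ge2d$, and let $b_1,\dots,b_d$ be uniformly random distinct leaves. We claim that
\begin{equation}\label{eq:pl}
p_l\le4q^{-l}/D\qquad(0\le l<H).
\end{equation}
Fix $h\ne0$. If $h$ has only one nonzero coordinate, $B_l(h)$ is impossible. Otherwise choose $j\ne j'$ with $h_jh_{j'}\ne0$, and condition on the leaves of all other inputs. Let $\xi'_v$ be $\xi_v(h)$ without the contributions of $j$ and $j'$. Call a node $v$ of depth $l$ \emph{unbalanced} if $\xi'_v\ne0$. The pair $(b_j,b_{j'})$ is uniform on a set of at least $D^2/4$ pairs. We count those for which $B_l(h)$ holds.

If the two leaves lie below different nodes of depth $l$, these must be exactly the unbalanced nodes. The equation $h_j(1,b_j)=-\xi'_v$ determines $b_j$ once its node $v$ is chosen, and likewise for $j'$. This gives at most two pairs.

If they lie below the same node $v$, then $v$ must be the only unbalanced node, because $(1,b_j)$ and $(1,b_{j'})$ are linearly independent. There are at most $Dq^{-l}$ choices for $b_j$, and each determines $b_{j'}$.

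The number of unbalanced nodes allows at most one of these two cases, and $Dq^{-l}\ge2$. This proves \eqref{eq:pl}.

Take $\mu_l=2^{\lfloor l/2\rfloor}$, so that $\sum_l\mu_lq^{-l}\le3$ and $\sum_l1/\mu_l\le4$. By Theorem~\ref{th:generic}, the variance is at most $12\sigma^2/(mD)$. With $m=\lceil12n/D\rceil$, the number of merges is at most $(q-1)N(H+4m)=O(d\log d+n)$. The number of evaluations is $O(d+n)$.

\emph{The case $n\le d$.} Choose the smallest $H\ge1$ with $D\ge n$. Draw the $b_j$'s independently and uniformly, so that a leaf may hold several inputs. Use one round with no shifts $z_v$, and set $U_j(x)=(1,b_j)\cdot x+a_j$ with independent uniform $a_j$'s. The leaf tables take at most $qd$ merges, and the other tables take $(q-1)NH=O(n+n\log n)$. For $h\ne0$, the vector $\sum_jh_jb_j$ is uniform on $K^H$. By \eqref{eq:oneround}, the variance is at most $\sigma^2/D$.\qed

\medskip
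In the second construction, the $D$ points with $x_0=0$ are pairwise independent. Independent repetitions with $D$ of order $d$ give $n\ge d$ pairwise independent samples with $O(n\log d)$ merges, as stated in Table~\ref{tab:summary}.

\section{Proof of Proposition~\ref{pr:small}}

\emph{Construction.} Place the inputs at uniformly random distinct leaves of a complete binary tree of height $H=\lceil\log_2d\rceil$. In this proof we count heights from the leaves. Let $r_0\ge6$ be the smallest integer with $2^{r_0+H}\ge3(H+1)n$. Set $r_i=r_0+i$, $r=r_H$ and $N=2^r$. Thus $N=O(d+nH)$. Tables are indexed by $x\in\mathbb F_2^r$, and $\langle x\rangle$ is the integer whose binary digits are $x$, most significant first.

Order the values of $U_j$ arbitrarily, and let $G_j$ be its quantile function. Put
\[
\psi_j(y)=G_j\bigl((\langle y\rangle+\omega_{j,y})/N\bigr),
\]
where the $\omega_{j,y}$'s are independent and uniform on $(0,1)$. At most $q-1$ of them matter for each $j$. The leaf holding input $j$ has table $\phi_j(\psi_j(L_jx+a_j))$. Here $a_j$ is uniform and $L_j$ is a uniform lower triangular matrix with unit diagonal; this is the scrambling of \citet{Mat98}. A node $v$ of height $i\ge1$ with children $v'$ and $v''$ has table
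\[
T_v(x)=T_{v'}(M_{v'}x)\oplus T_{v''}(M_{v''}x).
\]
Each of the two matrices applies a uniformly random invertible linear map to the first $r_i$ bits and fixes the other bits. All these choices are independent. The estimator is the average of $g$ over the root table.

\emph{Variance.} Entry $x$ of the root table uses the inputs $\psi_j(V_j(x))$, where $V_j(x)=D_jx+a_j$ and $D_j$ is invertible. Each $\omega_{j,y}$ is thus used once. By Lemma~\ref{le:refine} and \eqref{eq:oneround}, it suffices to show that $\PP(\xi_{\rm root}=0)\le3(H+1)/N$ for all $h\ne0$, where now
\[
\xi_v=L_j^Th_j\ \text{ at the leaf holding }j,\qquad\xi_v=M_{v'}^T\xi_{v'}+M_{v''}^T\xi_{v''}\ \text{ at an internal node},
\]
and $\xi_v=0$ at an empty leaf.

Suppose that a nonempty set $Y$ of inputs with nonzero $h_j$'s is placed uniformly below a node $v$ of height $i$. Let $\pi_i$ be the maximum, over $Y$ and the $h_j$'s, of the probability that the first $r_i$ bits of $\xi_v$ vanish.

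If $Y=\{j\}$, these bits vanish exactly when those of $L_j^Th_j$ do. This vector has the same last nonzero bit as $h_j$, and its earlier bits are independent and uniform. The probability is thus at most $2^{-r_i}$. In particular, $\pi_0\le2^{-r_0}$.

If $|Y|\ge2$, then $Y$ lies below one child with probability at most $1/2$, and in that case the conditional probability is at most $\pi_{i-1}$. Otherwise, condition on how $Y$ is split. The two subtrees are then independent, so the first $r_i$ bits vanish in both children with probability at most $\pi_{i-1}^2$. If they do not both vanish, the random matrices produce a cancellation with probability at most $1/(2^{r_i}-1)$. Hence
\[
\pi_i\le\pi_{i-1}/2+\pi_{i-1}^2+2\cdot2^{-r_i}.
\]
Since $36i^2\le2^{6+i}$ for $i\ge1$, induction gives $\pi_i\le3(i+1)2^{-r_i}$. The case $i=H$ is the required bound.

\emph{Cost.} A \emph{block of order $t$} is a set of indices whose first $t$ bits are prescribed. Call it \emph{mixed} for $v$ if some input used in $T_v$ is not constant on it. The function $\psi_j$ is monotone, and $x\mapsto L_jx+a_j$ permutes the blocks of each order. So a leaf has at most $q-1$ mixed blocks of each order.

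Let $v$ have height $i$ and $d_v$ inputs below it. For $t\ge r_i$, all the matrices used in $T_v$ permute the blocks of order $t$. Hence $v$ has at most $(q-1)d_v$ mixed blocks of each such order. Start from the blocks of order $r_i$, and halve mixed blocks until none is left. This yields at most $2^{r_i}+qd_vH$ blocks, and we store one value for each. The image of a stored block under $M_{v'}$ is not mixed for $v'$, so it lies in a stored block of $v'$. The same holds for $v''$. Each stored value thus takes one merge. Every height costs at most $N+qdH$, and the total is $O((qd+n)\log^2d)$.\qed

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:limits}}\label{ap:lower}

Let $S$ be the free commutative semigroup on the \emph{atoms} $(j,u)$, or the free semigroup in the noncommutative case. Let $\phi_j(u)=(j,u)$. Points of the input space correspond to distinct elements of $S$, and we let $g$ vanish on all other elements. Then $f$ is an arbitrary function on a finite set. Let $P$ be the set of points at which the algorithm evaluates $f$, and let $T$ be its number of merges.

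We first reduce to weighted averages, by the usual Gaussian argument of information-based complexity \citep{TWW88}. Let $f_0$ be a centered Gaussian random function. For fixed real weights $w$, define
\[
{\rm Err}(w)=E\Bigl(\sum_uw(u)f_0(u)-E_U(f_0(U))\Bigr)^2,
\]
where $E_U$ and $\var_U$ refer to $U$ alone. Run the algorithm on $f=10\zeta+f_0$, where $\zeta$ is an independent standard Gaussian variable.

\begin{lemma}\label{le:prior}
Assume that $E(\var_U(f_0(U)))\le c$, with $c\in\{1,2\}$. With probability at least $1/2$, there are weights $w$ supported on $P$ such that $\sum_uw(u)\ge4/5$ and ${\rm Err}(w)\le2c/n$.
\end{lemma}
\begin{proof}
Condition on the internal randomness of the algorithm and on the values it observes. Each query, and the decision to stop, is a function of these random choices and of earlier values. So the conditional law of $f$ is the prior conditioned on the values on $P$. The conditional variance of $E_U(f(U))$ is therefore the linear regression error
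\[
e(P)=\min_{w\text{ supported on }P}\Bigl(100\bigl(\textstyle\sum_uw(u)-1\bigr)^2+{\rm Err}(w)\Bigr).
\]
Thus $E(e(P))$ is at most the mean square error averaged over $f$, which is at most $c/n$. By Markov's inequality, $e(P)\le2c/n\le4$ with probability at least $1/2$.
\end{proof}

A \emph{white noise} on a finite set $\mathcal X$ is a family $(W(y))_{y\in\mathcal X}$ of independent standard Gaussian variables. Suppose that $\pi(U)$ is uniform on $\mathcal X$. The function $W\circ\pi$ has expected variance at most $1$, and its error is
\[
\Delta_\pi(w)=\sum_{y\in\mathcal X}\bigl(w(\pi^{-1}(y))-|\mathcal X|^{-1}\bigr)^2.
\]

\begin{lemma}\label{le:count}
Let $w$ be supported on $P$. If $\sum_uw(u)\ge4/5$, $|\mathcal X|\ge n$ and $\Delta_\pi(w)\le4/n$, then $|\pi(P)|\ge n/16$.
\end{lemma}
\begin{proof}
Otherwise the sum of $w(\pi^{-1}(y))-|\mathcal X|^{-1}$ over $y\in\pi(P)$ exceeds $4/5-1/16>1/2$. By the Cauchy--Schwarz inequality, $\Delta_\pi(w)>1/(4|\pi(P)|)>4/n$.
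\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

The upper bound is Theorem~\ref{th:butterfly}. For the lower bound, let
\[
f_0(u)=W(u)+\binom d2^{-1/2}\sum_{j<j'}\zeta_{jj'}u_ju_{j'},
\]
where $W$ is a white noise on $\{-1,1\}^d$ and the $\zeta_{jj'}$'s are further independent standard Gaussian variables. Apply Lemma~\ref{le:prior} with $c=2$. It suffices to bound $T$ from below on the event given by the lemma. Writing $M=\sum_uw(u)uu^T$, we have on this event
\begin{equation}\label{eq:err}
\sum_u(w(u)-2^{-d})^2+\binom d2^{-1}\sum_{j<j'}M_{jj'}^2\le\frac4n.
\end{equation}
By Lemma~\ref{le:count}, $T\ge|P|\ge n/16$. As $P$ is not empty, $T\ge d-1$. It remains to show that $T=\Omega(k\log k)$, and we may assume that $k\ge100$.

Let $s=\lfloor k/100\rfloor$. By \eqref{eq:err} and averaging, there is a set $J$ of $s$ coordinates such that the off-diagonal part of the principal submatrix $M_J$ has squared Frobenius norm at most $4s^2/n\le s/25$. This part has at most $4s/9$ eigenvalues below $-3/10$. The diagonal entries of $M_J$ all equal $\sum_uw(u)\ge4/5$. Hence at least $s/2$ eigenvalues of $M_J$ are at least $1/2$.

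By \eqref{eq:err} again, $w(u)\le2^{-d}+2/\sqrt n\le3/\sqrt n$. The matrix $G=\sum_{u\in P}u_Ju_J^T$ thus satisfies $G\succeq(\sqrt n/3)M_J$. As $G$ is also positive semidefinite,
\begin{equation}\label{eq:det}
\det(I+G/2)\ge(1+\sqrt n/12)^{s/2}.
\end{equation}

We bound this determinant from above by a version of the argument of \citet{Mor73}. Map the atom $(j,u)$ to $u$ times the $j$-th basis vector of $\mathbb R^J$ if $j\in J$, and to $0$ otherwise. Extend the map additively to $S$. Let $G_t$ be the sum of $yy^T$ over the images $y$ of the atoms and of the results of the first $t$ merges. Then $G_0=2I$ and $G_T\succeq2I+G$. Each vector already in the sum satisfies $y^TG_t^{-1}y\le1$. The next vector is a sum of two of them, so it satisfies $y^TG_t^{-1}y\le4$. Therefore $\det G_{t+1}\le5\det G_t$, and $\det(I+G/2)\le5^T$. Together with \eqref{eq:det}, this gives
\[
T\ge(s/2)\log_5(1+\sqrt n/12)=\Omega(k\log k).\tag*{\qed}
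\]

\subsection{Proof of Theorem~\ref{th:limits}}

For the upper bound in the first part, cut the inputs into intervals of length $\lfloor\log_2n\rfloor$, the last one possibly shorter. Tabulate all products on each interval, using at most $2n$ merges per interval. Each of $n$ independent samples then takes $O(d/\log n)$ merges.

For the lower bound, let $L=\lceil\log_2n\rceil$, so that $2\le L\le d$. Choose $b=\lfloor d/L\rfloor$ disjoint intervals of length $L$. Let $\pi_i$ be the restriction to the $i$-th interval, and let $f_0=b^{-1/2}\sum_iW_i\circ\pi_i$, with independent white noises $W_i$. By Lemma~\ref{le:prior} with $c=1$, with probability at least $1/2$ there are weights for which the average of the $\Delta_{\pi_i}(w)$ is at most $2/n$. At least half of the intervals then have $\Delta_{\pi_i}(w)\le4/n$. For each of them, $|\pi_i(P)|\ge n/16$ by Lemma~\ref{le:count}.

We finish with a counting argument from grammar compression \citep{Cha05}. Each element of $\pi_i(P)$ is a word of $L\ge2$ atoms. Consider the first merge whose result contains this word as a contiguous factor. The factor must straddle the junction of the two operands. The atom just before the junction carries its input number, which determines both $i$ and the position of the factor. So each merge accounts for at most one of these words, and $T\ge bn/32=\Omega(nd/\log n)$.

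For the second part, an algorithm of effective size $n$ also has effective size $\min(q,n)$, so we may assume that $n\le q$. Use the same prior with $b=d$ and $\pi_j(u)=u_j$. With probability at least $1/2$, the points of $P$ contain at least $dn/32$ distinct atoms. Each of them is an operand of some merge, and so $T\ge dn/64$.\qed

\section{Proof of Proposition~\ref{pr:pairwise}}

We adapt a rectangle argument for addition circuits \citep[see][]{JS13}. Let $\theta=2\sqrt{d\ln n}$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all inner products between two of the $n$ samples are at most $\theta$. We work on this event.

Each sample is produced by a binary tree of merges with $d$ leaves. The \emph{size} of a merge is the number of atoms in its result. Suppose that a merge of size $s\ge2\theta$ belongs to the trees of $t$ samples. These samples agree in $s$ coordinates, so the squared norm of their sum is at least $t^2s$. It is also at most $td+t^2\theta$. Hence $ts\le2d$.

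In a binary tree with $s$ leaves, the sizes of the merges of size at least $2\theta$ add up to at least $s\log_2(s/(2\theta))$. This is trivial for $s<2\theta$. Otherwise, let the two subtrees have $s'$ and $s''$ leaves. The claim follows by induction, because convexity gives
\[
s+s'\log_2\frac{s'}{2\theta}+s''\log_2\frac{s''}{2\theta}\ge s\log_2\frac s{2\theta}.
\]
Summing over the $n$ trees yields $nd\log_2(d/(2\theta))\le2dT$. Thus $T\ge(n/4)\log_2(d/(16\ln n))$ with probability at least $1/2$.\qed

\section{Proof of Theorem~\ref{th:gauss}}

For each matrix, Step 1 takes $O(d^3)$ operations and each round takes $O(sd^2)$. This gives the running time. In round $\tau$ we have $X=AO_\tau$, where $O_\tau$ is uniform on the orthogonal group. Each column of $O_\tau$ is uniform on the unit sphere, so each sample has the required law. Let
\[
\kappa=\Bigl(1+\frac3{d+1}\Bigr)\coth\Bigl(\frac s4\Bigr).
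\]
By Lemma~\ref{le:refine}, it suffices to prove the bound $\kappa\var(\psi)/n$ for functions $\psi$ of the $t$ directions.

We use the following standard facts \citep[Ch.~1]{DX13}. The square-integrable functions on the sphere form the orthogonal sum of the spaces $\mathcal H_\ell$ of spherical harmonics of degree $\ell\ge0$. Let $P_\ell$ be the Gegenbauer polynomial normalized by $P_\ell(1)=1$. For unit vectors $a,b$, a uniform orthogonal matrix $O$, and $\psi\in\mathcal H_\ell$, $\psi'\in\mathcal H_{\ell'}$,
\begin{equation}\label{eq:funk}
E(\psi(Oa)\psi'(Ob))=\langle\psi,\psi'\rangle P_\ell(a\cdot b).
\end{equation}
The functions $y_a(v)=\sqrt{\dim\mathcal H_\ell}\,P_\ell(a\cdot v)$ belong to $\mathcal H_\ell$ and satisfy $\langle y_a,y_b\rangle=P_\ell(a\cdot b)$. Finally, $P_\ell(0)=0$ for odd $\ell$, and
\[
P_{2i}(0)=(-1)^i\prod_{r=1}^i\frac{2r-1}{d+2r-3}.
\]

Let $\mathcal K\psi(v)=E(\psi(Rv))$, where $R$ is one Kac rotation. This operator is an average of orthogonal projections, so it is positive semidefinite. \citet[Eq.~(1.12) and Theorem 1.3]{CCL03} prove that its largest eigenvalue on functions of mean zero is
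\[
1-\frac{d+2}{2d(d-1)}.
\]
Its norm on these functions is therefore at most $e^{-1/(2d)}$.

Let $e_1,\dots,e_d$ be the standard basis. Define the $n\times n$ matrix
\[
\Gamma_\ell((\tau,i),(\tau',i'))=E\bigl(P_\ell(O_\tau e_i\cdot O_{\tau'}e_{i'})\bigr).
\]
It is the mean of a Gram matrix of unit vectors, so it is positive semidefinite with unit diagonal. Since $y_{Rb}(v)=y_b(R^Tv)$, and a Kac rotation has the same law as its transpose, this entry equals $\langle y_{e_i},\mathcal K^{sd|\tau-\tau'|}y_{e_{i'}}\rangle$.

Let $\ell\ge1$. The Gram matrix of $y_{e_1},\dots,y_{e_d}$ has eigenvalues $1+(d-1)P_\ell(0)$ and $1-P_\ell(0)$. As $-1/(d-1)\le P_\ell(0)\le3/(d^2-1)$, both are at most $1+3/(d+1)$. Given real coefficients $\alpha_{\tau,i}$, put $w_\tau=\sum_i\alpha_{\tau,i}y_{e_i}$. Then
\[
\alpha^T\Gamma_\ell\alpha\le\sum_{\tau,\tau'}e^{-s|\tau-\tau'|/2}\|w_\tau\|\,\|w_{\tau'}\|\le\coth\Bigl(\frac s4\Bigr)\sum_\tau\|w_\tau\|^2\le\kappa\|\alpha\|^2.
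\]
Thus $\Gamma_\ell\preceq\kappa I$.

Decompose a centered function $\psi$ of the $t$ directions along the spaces $\mathcal H_{\ell_1}\otimes\dots\otimes\mathcal H_{\ell_t}$. By \eqref{eq:funk} and the independence of the $t$ lists, different components are uncorrelated at any two samples. The covariance matrix of one component over the $n$ samples is its squared norm times the entrywise product of $\Gamma_{\ell_1},\dots,\Gamma_{\ell_t}$. At least one degree is positive, and the corresponding factor is at most $\kappa I$. The other factors are positive semidefinite with unit diagonal. By the Schur product theorem, the entrywise product is at most $\kappa I$. Summing over the components shows that the average of $\psi$ has variance at most $\kappa\var(\psi)/n$.\qed

\begin{thebibliography}{99}
\bibitem[Alon et al.(1986)]{ABI86} Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms} 7, 567--583.
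\bibitem[Carlen et al.(2003)]{CCL03} Carlen, E. A., Carvalho, M. C. and Loss, M. (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution. \emph{Acta Mathematica} 191, 1--54. Numbering as in arXiv:math-ph/0109003.
\bibitem[Charikar et al.(2005)]{Cha05} Charikar, M., Lehman, E., Liu, D., Panigrahy, R., Prabhakaran, M., Sahai, A. and Shelat, A. (2005). The smallest grammar problem. \emph{IEEE Transactions on Information Theory} 51, 2554--2576.
\bibitem[Dai and Xu(2013)]{DX13} Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.
\bibitem[Dick et al.(2023)]{DEHKL23} Dick, J., Ebert, A., Herrmann, L., Kritzer, P. and Longo, M. (2023). The fast reduced QMC matrix-vector product. arXiv:2305.11645.
\bibitem[Dick et al.(2021)]{DGM21} Dick, J., Goda, T. and Murata, H. (2021). Toeplitz Monte Carlo. \emph{Statistics and Computing} 31, article 1.
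\bibitem[Dick et al.(2015)]{DKLS15} Dick, J., Kuo, F. Y., Le Gia, Q. T. and Schwab, C. (2015). Fast QMC matrix-vector multiplication. \emph{SIAM Journal on Scientific Computing} 37, A1436--A1450.
\bibitem[Genz and Monahan(1998)]{GM98} Genz, A. and Monahan, J. (1998). Stochastic integration rules for infinite regions. \emph{SIAM Journal on Scientific Computing} 19, 426--439.
\bibitem[Giles(2008)]{Giles08} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.
\bibitem[Jain et al.(2022)]{JPSSS22} Jain, V., Pillai, N. S., Sah, A., Sawhney, M. and Smith, A. (2022). Fast and memory-optimal dimension reduction using Kac's walk. \emph{Annals of Applied Probability} 32. arXiv:2003.10069.
\bibitem[Janvresse(2001)]{Jan01} Janvresse, E. (2001). Spectral gap for Kac's model of Boltzmann equation. \emph{Annals of Probability} 29, 288--304.
\bibitem[Jukna and Sergeev(2013)]{JS13} Jukna, S. and Sergeev, I. (2013). Complexity of linear Boolean operators. \emph{Foundations and Trends in Theoretical Computer Science} 9, 1--123.
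\bibitem[Kahal\'e(2020)]{K20} Kahal\'e, N. (2020). Randomized dimension reduction for Monte Carlo simulations. \emph{Management Science} 66, 1421--1439. Numbering as in arXiv:1708.07466.
\bibitem[Kahal\'e(2021)]{K21} Kahal\'e, N. (2021). On the effective dimension and multilevel Monte Carlo. arXiv:2111.03561.
\bibitem[Kahal\'e(2023)]{K23} Kahal\'e, N. (2023). Simulating Gaussian vectors via randomized dimension reduction and PCA. arXiv:2304.07377.
\bibitem[Kuntz et al.(2022)]{KCJ22} Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Statistics and Computing} 32. arXiv:2102.11575.
\bibitem[Matou\v{s}ek(1998)]{Mat98} Matou\v{s}ek, J. (1998). On the $L_2$-discrepancy for anchored boxes. \emph{Journal of Complexity} 14, 527--556.
\bibitem[Morgenstern(1973)]{Mor73} Morgenstern, J. (1973). Note on a lower bound on the linear complexity of the fast Fourier transform. \emph{Journal of the ACM} 20, 305--306.
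\bibitem[Owen(1992)]{Owen92} Owen, A. B. (1992). Orthogonal arrays for computer experiments, integration and visualization. \emph{Statistica Sinica} 2, 439--452.
\bibitem[Owen(1998)]{Owen98} Owen, A. B. (1998). Latin supercube sampling for very high-dimensional simulations. \emph{ACM Transactions on Modeling and Computer Simulation} 8, 71--102.
\bibitem[Pillai et al.(2026)]{PSV26} Pillai, N. S., Smith, A. and Vaikuntanathan, V. (2026). On the pseudo-mixing of Kac's walk. arXiv:2608.17374.
\bibitem[Pippenger(1980)]{Pip80} Pippenger, N. (1980). On the evaluation of powers and monomials. \emph{SIAM Journal on Computing} 9, 230--250.
\bibitem[Traub et al.(1988)]{TWW88} Traub, J. F., Wasilkowski, G. W. and Wo\'zniakowski, H. (1988). \emph{Information-Based Complexity}. Academic Press.
\bibitem[Wallace(1996)]{Wal96} Wallace, C. S. (1996). Fast pseudorandom generators for normal and exponential variates. \emph{ACM Transactions on Mathematical Software} 22, 119--127.
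\bibitem[Yates(1937)]{Yates37} Yates, F. (1937). \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science.
\end{thebibliography}
\end{document}
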